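# On the Data Cost of Induction Heads: A Bandwidth Law for the Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers sit on a long plateau before they form an induction head, and the plateau lengthens with the context. Analyses of particular training algorithms leave open whether a better optimizer could remove it. We study all one-pass training procedures at once, on item-label retrieval with $N$ pairs in dimension $D$, with the query and the target written in unknown bases. We prove that a learner that extracts $m$ bits from each context needs $\Omega(ND/(m\log^2N))$ sequences to leave the plateau. The bound is unconditional, and it is tight up to logarithms for $m$ between about $D$ and $ND$. Backpropagation through an attention head extracts only $O(D)$ numbers. Every optimizer that trains such a head therefore needs nearly $N$ sequences, however wide the model, and two gradient steps attain this rate. The task itself is easy: a polynomial-time learner that reads whole contexts needs $O(\log N)$ sequences. For bursty or local data, $N$ is replaced by an explicit effective context length. A second bound covers arbitrary architectures trained with noisy gradients.

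## 1 Introduction

Language models can pick up an association from their prompt and use it a few tokens later. Olsson et al. (2022) linked this *in-context learning* to the *induction head*, a two-layer circuit that finds an earlier occurrence of the current token and copies its successor. The circuit appears abruptly, after a long plateau.

Musat et al. (2025) explained the plateau in a minimal model. They used the isotropy of the data to reduce training to 19 pseudo-parameters. For the three that form the induction head, they proved that gradient flow takes time $\Theta(N^2)$ on contexts of $N$ pairs. They also suggested that bursty data helps by shortening an *effective* context length.

Gradient flow assumes unlimited data, and its clock can be sped up by raising the learning rate. Their result therefore leaves open whether the plateau is a real cost or a defect of one algorithm. We show that it is a real cost, set by how much of a context survives the backward pass.

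Our contributions are the following:

1. We prove a **bandwidth law**. The number of training sequences, times the number of bits extracted from each, must be nearly $ND$ (Section 3.2). This gives a lower bound of nearly $N$ sequences **for every optimizer**, even one with unlimited computation and access to all per-example gradients.
2. We give **matching upper bounds** (Section 3.3). They show an exponential gap between learning through one attention head and learning directly from the data.
3. We extend the lower bound to **general architectures** (Section 4).
4. We identify the **effective context length** as the reciprocal of the probability of guessing the queried pair without seeing the query (Section 5.2).

## 2 The Task and Its Plateau

### 2.1 Data Distribution

Let $\mathbb S$ be the unit sphere in $\mathbb R^D$. A *layout* $\omega$ describes everything about a context except its tokens. It arranges distinct pairs in at most $N$ slots, possibly with repetitions. It also fixes the positional embeddings and a distribution $\pi^\omega$ over the distinct pairs. Layouts are drawn from an arbitrary known distribution.

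**Assumption 1. Isotropic Data.** Given $\omega$, the distinct pairs $w_i=(a_i,b_i)$ are independent and uniform on $\mathbb S\times\mathbb S$, and $q\sim\pi^\omega$ is independent of them. The query and the target are
$$x=R^\top a_q,\qquad y=V^\top b_q ,$$
where $\theta=(R,V)\in SO(D)^2$ is shared by all examples. An *example* consists of $\omega$, the pairs, $x$ and $y$. It does not include $q$.

The rotations are what the key-query and output matrices have to learn. In the *uniform layout*, there are $N$ distinct pairs and $q$ is uniform. Item $i$ has an independent uniform position $p_i\in\mathbb S$. Its label has position $Mp_i$, where $M$ swaps the two halves of the coordinates. With $\theta=(I,I)$, this is the task of Musat et al. (2025) with unit-norm embeddings.

**Assumption 2. Dimension.** $N$ is sufficiently large and $D\ge C_0\log^3N$, for a large absolute constant $C_0$.

Logarithms are natural, and $c,C$ denote positive absolute constants.

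**Definition 1. Effective Context Length.**
$$N_{\rm eff}=1\big/\,\mathbb E_\omega\max_i\pi^\omega_i .$$

We always have $1\le N_{\rm eff}\le N$, and $N_{\rm eff}=N$ for the uniform layout.

### 2.2 Measuring Emergence

A *predictor* maps a context and a query to an output $\hat y$ and to an attention distribution over the pairs. Its *accuracy* is the probability that $\langle\hat y,y\rangle>\langle\hat y,y'\rangle$ for each of $N-1$ independent uniform decoys $y'\in\mathbb S$.

**Definition 2. Plateau.** A predictor is *on the plateau* if, on a fresh example:

- its accuracy is at most $2/N$;
- its expected attention on the queried pair is at most $2/N_{\rm eff}$;
- $\mathbb E\|\hat y-y\|^2\ge1-3/N-6\log N/D$.

It *solves the task* if its accuracy and its expected attention on the queried pair are both at least $0.99$.

The first two plateau thresholds are twice the chance level. The zero predictor has squared error $1$.

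## 3 Data Cost in Simplified Transformers

### 3.1 Architecture

We use the disentangled transformer of Musat et al. (2025), with the strict causal mask of their timing analysis. Write $e_1,e_2,\dots$ for the context tokens, $\tilde p_j$ for their positions, and $X_j=(e_j,\tilde p_j)$. The query is the last input, $X_*=(x,0)$. The model computes
$$T_{jk}=\operatorname{softmax}_{k<j}\big(\tilde p_j^\top W_\alpha\tilde p_k\big),\qquad U_j=\Big(X_j,\ \sum_{k<j}T_{jk}X_k\Big),$$
$$Q_j=\operatorname{softmax}_j\big(U_*^\top W^{(2)}U_j\big),\qquad Z=\Big(U_*,\ \sum_jQ_jU_j\Big),\qquad \hat y=W^{(3)\top}Z .$$
Our one restriction is that the first layer attends by position only. This leaves $25D^2$ of the original $28D^2$ weights trainable. They include the three blocks that carry the induction head:

- the positional block $W_\alpha$;
- the block $W_\beta$ of $W^{(2)}$, which contributes the scores $x^\top W_\beta u_j$, where $u_j=\sum_kT_{jk}e_k$;
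- the block $W_\gamma$ of $W^{(3)\top}$, which contributes the output $W_\gamma z$, where $z=\sum_jQ_je_j$.

### 3.2 A Lower Bound for Every Optimizer

**Definition 3. Bandwidth.** A *one-pass learner of bandwidth $m$* receives $n$ independent examples in turn. From each it keeps the layout, the query and the target exactly, together with an $m$-bit message. The message is any measurable function of the current example, of everything kept so far, and of a random seed. At the end, the learner outputs a predictor. Its memory and computation are unlimited.

**Theorem 1.** *Let $\theta$ be uniformly random and let $m\ge\log N$. For every one-pass learner of bandwidth $m$,*
$$\Pr[\text{the predictor is not on the plateau}]\le C\Big(\frac{nm}{N_{\rm eff}}+1\Big)\frac{\log^2N}{D}.$$
*In particular, leaving the plateau with probability $1/2$ requires*
$$n\,m\ \ge\ c\,\frac{N_{\rm eff}\,D}{\log^2N}.$$

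*Proof Sketch.* Only the queried pair carries information about $\theta$. While the learner cannot locate that pair, about $m/N_{\rm eff}$ bits of each message concern it. The difficulty is feedback. Partial knowledge of $\theta$ might help to locate the pair, which would yield more knowledge.

We rule this out with a sampling lemma for rotations. Take any test that accepts unrelated inputs with probability at most $\delta$, where $\delta\ge1/N$. The lemma says that it accepts matching inputs with probability at most $2\delta$, except on a set of rotations of measure $\exp(-cD/\log^2N)$. So a learner with fewer than about $D/\log^2N$ bits of information about $\theta$ can neither aim its messages nor predict the target. Appendices A and B give the full proof. ∎

To apply the theorem, we count what a gradient can reveal. Appendix C lists at most $10D+8N$ numbers from the forward and backward passes. Together with the weights, $\omega$, $x$ and $y$, they determine the per-example gradient of any loss $\mathcal L(\hat y,y)$.

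**Assumption 3. Finite Precision.** Per-example gradients are formed from these numbers after each has been rounded to $\ell$ bits. Each example is used once.

**Corollary 1.** *Train the model of Section 3.1 under Assumption 3, with $D\ge2N$. In both of the following cases, leaving the plateau with probability $1/2$ requires*
$$n\ge \frac{c\,N_{\rm eff}}{\ell\log^2N}.$$

*(a) $\theta$ is uniformly random. The loss $\mathcal L(\hat y,y)$, the initialization and the batch sizes are arbitrary, and each update is an arbitrary function of all per-example gradients so far.*

*(b) $\theta=(I,I)$ and the loss is the squared error. The initialization is invariant, and the optimizer equivariant, under left and right rotations of $W^{(2)}$ and $W^{(3)}$.*

Case (a) includes Adam. Case (b) concerns the original, unrotated task. It includes SGD with momentum and weight decay, Shampoo and Muon, from zero or Gaussian initialization and with any schedule. The condition $D\ge2N$ is also required by the timing theorem of Musat et al. (2025). It can be dropped if $W_\alpha$ is frozen.

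### 3.3 Matching Upper Bounds

**Theorem 2.** *For every $\theta$, each of the following learners solves the task with probability at least $0.99$.*

*(a) In the uniform layout, set $W_\alpha=(3\log N)M$ and all other weights to zero. Take one gradient step on $W_\gamma$ and then one on $W_\beta$, with the squared error and suitable step sizes. Batches of $O(N\log N)$ examples and precision $\ell=O(\log(ND))$ suffice.*

*(b) In any layout, let $\kappa_k$ be the expected total probability of the $k$ likeliest pairs. There is a polynomial-time learner of bandwidth $O(kD\log(ND))$ that uses $O(\kappa_k^{-1}\log N)$ examples.*

*Proof Sketch.* Take $\theta=(I,I)$. A matrix $W$ retrieves among $N$ candidates once $(\operatorname{tr}W)^2/\|W\|_F^2\gg\log N$. In (a), each gradient adds about $1/N$ to this ratio. In (b), the learner records the $k$ likeliest pairs of each context. It recognizes the queried ones because rotations preserve inner products between examples. Each recognized pair adds about $1$ to the ratio. Appendix D gives the full proof. ∎

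In the uniform layout $\kappa_k=k/N$, so (b) matches Theorem 1 up to logarithms for every $k$. For $D$ polynomial in $N$, we obtain the following costs, where $\tilde\Theta$ hides logarithmic factors.

| What the learner sees of each context | Sequences needed |
|---|---|
| Gradients, as in Corollary 1 | $\tilde\Theta(N)$ |
| $m$ bits, where $CD\log N\le m\le ND$ | $\tilde\Theta(ND/m)$ |
| Everything | $O(\log N)$, in polynomial time |

## 4 Data Cost in Standard Transformers

### 4.1 Many Heads

**Corollary 2.** *Suppose that a network reads the context only through $h$ attention heads, which attend over frozen token representations of dimension $O(D)$. The rest of the network is arbitrary and trainable. Round each head's output, and the gradient with respect to its query, to $\ell$ bits per coordinate. For uniformly random $\theta$, every one-pass optimizer needs $n\ge cN_{\rm eff}/(h\ell\log^2N)$ to leave the plateau with probability $1/2$.*

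In the uniform layout the factor $1/h$ cannot be improved, because $2k$ heads that attend to fixed slots supply the messages of Theorem 2(b).

### 4.2 Arbitrary Architectures

When trainable weights act on every context token, gradients can have high rank. For a model with $P$ parameters, Theorem 1 still applies with $m=P\ell$, but the bound weakens as the width grows. We recover a width-independent bound in the noisy gradient model (Abbe and Sandon, 2020).

**Assumption 4. Noisy Gradients.** Fix batch sizes $n_t\ge1$ with sum $n$. At step $t$, the learner chooses any map $\phi_t$ from examples to the unit ball of $\mathbb R^P$, based on its past observations. It observes
$$\mathbb E\,\phi_t+\mathcal N\big(0,\ I_P/(Pn_t)\big).$$

For example, $\phi_t$ can be the clipped gradient of any loss of any network. The noise has total variance $1/n_t$, like an average of $n_t$ independent centered unit vectors.

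**Theorem 3.** *For uniformly random $\theta$ and every learner satisfying Assumption 4,*
$$\Pr[\text{the predictor is not on the plateau}]\le C\Big(\frac{nP}{N_{\rm eff}D}+1\Big)\frac{\log^2N}{D}.$$

Thus any model with $P=O(D^2)$ parameters needs $n=\Omega(N_{\rm eff}/\log^2N)$. This covers all $28D^2$ weights of the disentangled transformer. It also covers standard transformers of fixed depth, with MLPs and normalization.

*Proof Sketch.* Outside an exponentially small set of rotations, the mean gradient is close to a function of $\theta$ whose Jacobian has squared norm $O(1/N_{\rm eff})$. This bounds the Fisher information of the run. The log-Sobolev inequality turns it into a bound on the information about $\theta$. Appendix E gives the full proof. ∎

## 5 Discussion

### 5.1 Why is there a plateau?

A few contexts contain enough information to solve the task, and extracting it is computationally easy. An attention head, however, passes only two weighted sums of the context to the optimizer. Useful weights for these sums would require knowing which pair matches, and that is the skill being learned. Until about $D$ bits about the hidden rotations have accumulated, only a $1/N_{\rm eff}$ share of each message is useful.

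This also shows what can escape the bound. One can build the matching rule into the model, supervise the attention with the index $q$, add heads, or change the data. A new update rule alone cannot escape it.

### 5.2 Which context length matters?

At bandwidth $\Theta(D\log(ND))$, Theorems 1 and 2(b) show that the data cost is $N_{\rm eff}$ up to logarithms, for every distribution of layouts.

| Data | $N_{\rm eff}$ |
|---|---|
| Distinct pairs, uniform query | $N$ |
| Every pair repeated $B$ times, uniform query | $N/B$ |
| Query uniform over the last $L$ distinct pairs | $L$ |
| Query probabilities proportional to $1/i$ | $\sim\log N$ |

This gives a precise form to the suggestion of Musat et al. (2025) about burstiness. It also limits their hypothesis that positional embeddings could give similar gains. Positional embeddings do not enter $N_{\rm eff}$, so with uniform queries no choice of them avoids the lower bound.

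Their timing theorem always queries the last pair, which gives $N_{\rm eff}=1$. Their experiments with uniform queries have $N_{\rm eff}=N$. Their bound and ours measure different resources, and neither implies the other.

## 6 Related Work

**Induction Heads.** Bietti et al. (2023) and Nichani et al. (2024) analyze staged gradient steps, and Theorem 2(a) follows that approach. Musat et al. (2025, 2026) reduce training to invariant low-dimensional dynamics. Chan et al. (2022) and Zucchet et al. (2025) study the benefits of repetition. Lavie et al. (2026) give a Bayesian account of the data needed for the first layer. Gonon et al. (2026) introduce a Gaussian match-and-copy task with query and target matrices like ours.

**Lower Bounds for Training.** The closest result is due to Vural et al. (2026). For a factual recall task, they prove a lower bound for methods that see noisy attention outputs at initialization. It does not match their upper bound, and they ask for a stronger bound on gradient-based training. For our task, Theorem 1 covers the entire adaptive trajectory and is tight up to logarithms. The use of optimizer symmetry comes from Ng (2004) and Abbe and Boix-Adserà (2022).

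**Learning with Limited Communication.** The dilution of a message among many candidates underlies the bounds of Shamir (2014). Dudeja and Hsu (2024) apply communication bounds to iterative estimation. Steinhardt et al. (2016) simulate $m$-bit messages by statistical queries at a cost exponential in $m$, which is too lossy when $m\ge D$.

**Analysis on the Rotation Group.** Our sampling lemma is in the spirit of Klartag and Regev (2011), who treat random subspheres. Transferring hypercontractivity from Gaussian matrices to compact groups is an idea used by Ellis et al. (2024). Aras et al. (2019) bound mutual information through log-Sobolev inequalities.

## 7 Conclusion

We have determined, up to logarithms, how much data a one-pass learner needs to form an induction head. The cost is the effective context length times the embedding dimension, divided by the bandwidth of the learning signal. For an attention head the dimension cancels, leaving a plateau that no optimizer removes.

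## 8 Limitations

Theorem 1 does not cover repeated passes over the data. It also needs embeddings of equal norm, since otherwise the norm of the query reveals the match.

For fully trainable wide transformers, our bound relies on Gaussian gradient noise, which only models minibatch noise. For the unrotated task, it relies on the equivariance of the optimizer.

Theorem 2(a) starts from a previous-token head, so plain SGD from zero may need more data. Our upper bounds concern accuracy and attention, and do not claim small squared error. We have not optimized constants or logarithms, and we report no experiments.

## Appendix A. A Sampling Lemma for Rotations

### A.1 Setup

Let $\mathcal Z=\mathbb S\times\mathbb S$, with the uniform measure. For $\xi=(x,y)$ write $\theta\xi=(Rx,Vy)$, so that $w_q=\theta\xi$. For $g\in L^2(\mathcal Z\times\mathcal Z)$, possibly vector-valued, define
$$F_g(\theta)=\mathbb E_\xi\,g(\xi,\theta\xi).$$
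For uniform $\theta$, the pair $(\xi,\theta\xi)$ is uniform. Hence $g\mapsto F_g$ is a contraction in $L^2$. All tensor norms are Euclidean. Set
$$K=\Big\lfloor\frac{D}{(112\log N)^2}\Big\rfloor,\qquad\rho=7\sqrt{K/D}\le\frac1{16\log N}.$$
Assumption 2 gives $K\ge20\log(ND)$.

### A.2 Prerequisites

**Spherical harmonics** (Vilenkin, 1968). We have $L^2(\mathbb S)=\bigoplus_kH_k$, where $H_k$ consists of the homogeneous harmonic polynomials of degree $k$. These are absolutely irreducible, pairwise inequivalent representations of $SO(D)$. Up to scale, $H_k$ is equivariantly isometric to the traceless symmetric $k$-tensors. It occurs exactly once among all symmetric $k$-tensors. Its dimension is nondecreasing in $k$, and at least $\binom Dk$ because multilinear monomials are harmonic.

**Gaussian hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $\Phi$ of degree $j$ in standard Gaussians satisfies $\|\Phi\|_s\le(s-1)^{j/2}\|\Phi\|_2$ for $s\ge2$. This extends to vector-valued $\Phi$ by the triangle inequality in $L^{s/2}$.

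### A.3 Moments

Let $\mathcal P_{k,l}$ be the span of the polynomials
$$\langle R^{\otimes k}t,t'\rangle\,\langle V^{\otimes l}u,u'\rangle$$
in the entries of $(R,V)$, where $t,t',u,u'$ are traceless and symmetric. Put $\mathcal P_j=\bigoplus_{k+l=j}\mathcal P_{k,l}$. Write $\|\Phi\|_{\rm G}$ for the $L^2$ norm when both arguments are independent standard Gaussian matrices.

Slices of traceless symmetric tensors are traceless and symmetric. So partial derivatives map $\mathcal P_j$ into $\mathcal P_{j-1}$. Tracelessness also makes these polynomials harmonic in each matrix argument. The spaces $\mathcal P_{k,l}$ are therefore orthogonal under the Gaussian measure, and integration by parts gives
$$\|\nabla\Phi\|_{\rm G}^2=j\,\|\Phi\|_{\rm G}^2\qquad(\Phi\in\mathcal P_j).\tag{1}$$

**Lemma 1.** *If all coordinates of $\Phi$ lie in $\mathcal P_j$ and $s\ge2$, then*
$$\|\Phi\|_{L^s(O(D)^2)}\le(3s/D)^{j/2}\|\Phi\|_{\rm G}.$$

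*Proof.* Write a Gaussian matrix in polar form, $G=R\Lambda$. The factor $R$ is uniform on $O(D)$ and independent of $\Lambda\succeq0$, whose law is invariant under conjugation.

The self-adjoint operator $\mathbb E\Lambda^{\otimes k}$ preserves symmetric tensors and commutes with rotations. By Schur's lemma, it acts on the traceless ones as a scalar $c_k$. For $v=(1,\mathrm i,0,\dots,0)/\sqrt2$, the tensor $v^{\otimes k}$ is traceless. Hence, by Jensen's inequality,
$$c_k=\mathbb E(v^*\Lambda v)^k\ge(\mathbb E\operatorname{tr}\Lambda/D)^k.$$
We have $\mathbb E\operatorname{tr}\Lambda^2=D^2$ and $\mathbb E\operatorname{tr}\Lambda^4=D^2(2D+1)$. Hölder's inequality gives
$$(\mathbb E\operatorname{tr}\Lambda)^2\ge\frac{(\mathbb E\operatorname{tr}\Lambda^2)^3}{\mathbb E\operatorname{tr}\Lambda^4}\ge\frac{D^3}3 .$$
Thus $c_k\ge(D/3)^{k/2}$.

Decompose $\Phi=\sum\Phi_{k,l}$ and set $\Psi=\sum\Phi_{k,l}/(c_kc_l)$. For independent Gaussian matrices $G=R\Lambda$ and $G'=V\Lambda'$, we have $\Phi(R,V)=\mathbb E[\Psi(G,G')\mid R,V]$. Jensen's inequality, hypercontractivity and orthogonality give
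$$\|\Phi\|_{L^s}\le s^{j/2}\|\Psi\|_{\rm G}\le(3s/D)^{j/2}\|\Phi\|_{\rm G}.\qquad∎$$

### A.4 Typical Rotations

Let $g_{k,l}$ be the projection of $g$ onto $(H_k\otimes H_l)\otimes(H_k\otimes H_l)$. Put $g_j=\sum_{k+l=j}g_{k,l}$ and $F_j=F_{g_j}$. Rotations preserve the mutually orthogonal spaces $H_k$, so the other components of $g$ contribute nothing to $F_g$. Thus $F_g=\sum_jF_j$, with $F_0=\mathbb Eg$.

Expand $g_{k,l}$ with coefficients $\hat g_{\mu\nu}$, using an orthonormal basis of $H_k\otimes H_l$ in each argument. If $\tau_\mu$ are the corresponding orthonormal tensors, then
$$F_{g_{k,l}}(\theta)=\sum_{\mu,\nu}\hat g_{\mu\nu}\big\langle(R^{\otimes k}\otimes V^{\otimes l})\tau_\mu,\tau_\nu\big\rangle.\tag{2}$$
We use (2) to regard $F_j$ as an element of $\mathcal P_j$.

Apply Wick's formula to the squared Gaussian norm of (2). Pairings within one copy vanish by tracelessness. Each of the $k!\,l!$ remaining pairings contributes $\|g_{k,l}\|_2^2$. Hence
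$$\|F_j\|_{\rm G}^2\le j!\,\|g_j\|_2^2.\tag{3}$$

**Lemma 2.** *For each $g$, the following hold outside a subset of $SO(D)^2$ of measure at most $e^{-K}$:*
$$\|\nabla^rF_j(\theta)\|\le\frac{j!}{(j-r)!}\,\rho^{\,j-r}\|g_j\|_2\quad(0\le r\le j\le K),$$
$$\Big\|\sum_{j>K}F_j(\theta)\Big\|\le e^{-K}\|g\|_2 .$$

*Proof.* Put $i=j-r$. By (1) and (3),
$$\|\nabla^rF_j\|_{\rm G}\le(j!/i!)\sqrt{i!}\,\|g_j\|_2.$$
For $i=0$ the derivative is constant, and this is the claim. For $i\ge1$, Lemma 1 with $s=2K/i$ bounds its $L^s$ norm by $(j!/i!)(6K/D)^{i/2}\|g_j\|_2$. By Markov's inequality, the derivative exceeds $e^i$ times this bound with probability at most $e^{-2K}$. Note that $e\sqrt6<7$. Passing from $O(D)^2$ to $SO(D)^2$ multiplies probabilities by at most $4$.

If $k+l>K$, choose $k'\le k$ and $l'\le l$ with $k'+l'=K$. Then
$$\dim(H_k\otimes H_l)\ge\binom D{k'}\binom D{l'}\ge(D/K)^K\ge e^{4K}.$$
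Schur orthogonality applied to (2) gives $\mathbb E\|\sum_{j>K}F_j\|^2\le e^{-4K}\|g\|_2^2$. So the second claim fails with probability at most $e^{-2K}$. The total failure probability is at most $(4K^2+1)e^{-2K}\le e^{-K}$. ∎

**Lemma 3 (Sampling).** *Let $0\le g\le1$ and $\mathbb Eg\le\delta$, where $\delta\ge1/N$. Then $F_g\le2\delta$ outside a set of measure at most $e^{-K}$.*

*Proof.* The polynomial $g_{k,l}$ is homogeneous in each of its four vector arguments, with total degree $2j$, where $j=k+l$. At Gaussian arguments it factors into its value on the spheres and an independent radial term. The $L^s$ norm of the radial term is at least its $L^2$ norm. Hypercontractivity therefore gives $\|g_{k,l}\|_s\le s^j\|g_{k,l}\|_2$ on the spheres.

With $s=\log N$, Hölder's inequality yields
$$\|g_{k,l}\|_2^2=\langle g,g_{k,l}\rangle\le\delta^{1-1/s}s^j\|g_{k,l}\|_2\le e\delta(\log N)^j\|g_{k,l}\|_2.$$
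Hence $\|g_j\|_2\le e\delta(2\log N)^j$. Outside the exceptional set of Lemma 2,
$$F_g\le\delta+e\delta\sum_{j\ge1}8^{-j}+e^{-K}\le2\delta.\qquad∎$$

## Appendix B. Full Proof of Theorem 1

### B.1 Setup

Write $\kappa=1/N_{\rm eff}\ge1/N$. In the *null distribution*, $\xi=(x,y)$ is uniform and independent of the layout, the pairs and $q$. The true distribution is obtained from it by overwriting $w_q$ with $\theta\xi$. We condition on the seed, so the learner is deterministic.

**Lemma 4.** *A fixed predictor is on the plateau for all $\theta$ outside a set of measure at most $2e^{-K}$.*

*Proof.* Let $g(\xi,w)$ be the accuracy under the null distribution, given $\xi$ and $w_q=w$. The true accuracy is $F_g(\theta)$. Under the null, $y$ is exchangeable with the decoys given $\hat y$, so $\mathbb Eg\le1/N$.

Similarly, under the null, $q$ is independent of the predictor's input given $\omega$. So the mean attention on pair $q$ is at most $\kappa$. Two applications of Lemma 3 give the first two plateau conditions.

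For the third, put $\zeta^2=6\log N/D$. A decoy has cosine at least $\zeta$ with $\hat y$ with probability at most $e^{-D\zeta^2/2}=N^{-3}$. Accuracy at most $2/N$ therefore implies $\Pr[\cos(\hat y,y)\ge\zeta]\le3/N$. Outside this event, $\|\hat y-y\|^2\ge1-\zeta^2$. ∎

We also use a change of measure. Suppose that $(\theta,\Pi)$ has density $L$ with respect to a law under which $\theta$ is uniform and independent of $\Pi$. If each set $E(\Pi)$ has measure at most $\varepsilon$, then
$$\Pr[\theta\in E(\Pi),\ L\le e^{K/2}]\le\varepsilon e^{K/2}.\tag{4}$$

### B.2 Information in One Message

Let $\Pi_t$ be everything kept after $t$ examples, and let $Y_t$ be the $t$-th message. Fix $\Pi_{t-1}$ and the current $\omega$ and $\xi$. Let $\nu$ be the law of $Y_t$ under the null, and let $\nu_{i,w}$ be its law when $w_i$ is set to $w$. Define
$$\bar\nu=(1-1/N)\,\nu+(1/N)\operatorname{Unif}\{0,1\}^m.$$
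Since $\bar\nu$ dominates each of its two terms,
$$\mathrm{KL}(\nu_{i,w}\|\bar\nu)\le m\log2+\log N\le2m,$$
$$\mathrm{KL}(\nu_{i,w}\|\bar\nu)\le\mathrm{KL}(\nu_{i,w}\|\nu)+2/N.$$
The pairs are independent under the null, so
$$\sum_i\mathbb E_w\,\mathrm{KL}(\nu_{i,w}\|\nu)=\sum_iI(Y_t;w_i)\le H(Y_t)\le m\log2.$$

Now define a function that is determined by $\Pi_{t-1}$:
$$g^{(t)}(\xi,w)=\mathbb E_\omega\sum_i\pi_i^\omega\,\mathrm{KL}(\nu_{i,w}\|\bar\nu).$$
It takes values in $[0,2m]$, and its mean is at most $\kappa m\log2+2/N\le2\kappa m$. Apply Lemma 3 to $g^{(t)}/(2m)$ with $\delta=\kappa$. We get
$$F_{g^{(t)}}(\theta)\le4\kappa m\tag{5}$$
outside a set $E_t(\Pi_{t-1})$ of measure at most $e^{-K}$.

The true law of the message is $\nu^\theta=\sum_i\pi_i^\omega\nu_{i,\theta\xi}$. By convexity of relative entropy,
$$\mathbb E_{\omega,\xi}\,\mathrm{KL}(\nu^\theta\|\bar\nu)\le F_{g^{(t)}}(\theta).\tag{6}$$

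### B.3 Information in the Whole Run

Using the laws at each step, define
$$L_t=\prod_{r\le t}\frac{\nu_r^\theta(Y_r)}{\bar\nu_r(Y_r)},\qquad\tau=\min\{t:L_t>e^{K/2}\}.$$
The variables $(\omega_t,\xi_t)$ are independent of $\theta$ and of the past. So $L_t$ is the density of $(\theta,\Pi_t)$ with respect to the process that draws its messages from $\bar\nu_r$. In that process, $\Pi_t$ is independent of $\theta$.

The event $\{\tau\ge t\}$ is determined by $(\theta,\Pi_{t-1})$ and implies $L_{t-1}\le e^{K/2}$. By (4),
$$\Pr[\tau\ge t,\ \theta\in E_t]\le e^{-K/2}\le\kappa.$$
Combining this with (5) and (6) gives
$$\mathbb E\log L_{\tau\wedge n}\le\sum_{t=1}^n\mathbb E\big[\mathbf 1_{\tau\ge t}F_{g^{(t)}}(\theta)\big]\le n(4\kappa m+2m\kappa)=6n\kappa m.$$

The process $1/L_t$ is a supermartingale. So the negative part of $\log L_{\tau\wedge n}$ has mean at most $\mathbb E[1/L_{\tau\wedge n}]\le1$. Markov's inequality gives
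$$\Pr[\tau\le n]\le2(6n\kappa m+1)/K.$$

The final predictor is a function of $\Pi_n$. By Lemma 4 and (4), the probability that $\tau>n$ and the predictor is off the plateau is at most $2e^{-K/2}$. Since $K\ge cD/\log^2N$, the theorem follows. ∎

## Appendix C. Proofs of Corollaries 1 and 2

**Bandwidth of the disentangled transformer.** Let $r=\partial\mathcal L/\partial\hat y$, and let $\delta_j$ be the derivative of $\mathcal L$ with respect to the $j$-th second-layer score. Let $f$ and $f'$ be the last $2D$ coordinates of $W^{(2)\top}U_*$ and of $W^{(3)}r$. The chain rule gives
$$\nabla_{W^{(3)}}\mathcal L=Zr^\top,\qquad\nabla_{W^{(2)}}\mathcal L=U_*\Big(\sum_j\delta_jU_j\Big)^\top,$$
$$\frac{\partial\mathcal L}{\partial T_{jk}}=\delta_j\langle f,X_k\rangle+Q_j\langle f',X_k\rangle\quad\text{for context rows }j.$$
The matrix $T$ and its derivative with respect to $W_\alpha$ depend only on $W_\alpha$ and the layout. The query row of $T$ is constant, because the query has position zero.

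The full gradient is thus determined by the weights, $\omega$, $x$, $y$, and:

- the last $6D$ coordinates of $Z$;
- the $4D$ coordinates of $\sum_j\delta_jU_j$;
- the numbers $\delta_j$, $Q_j$, $\langle f,X_j\rangle$ and $\langle f',X_j\rangle$ at each of at most $2N$ positions.

The last group is not needed if $W_\alpha$ is frozen. Under Assumption 3, every optimizer is a learner of bandwidth at most $14D\ell$. A minibatch is a run of examples during which the weights stay fixed. Theorem 1 gives Corollary 1(a).

**The unrotated task.** Couple the tasks $(I,I)$ and $\theta$ by using the same contexts and indices $q$. Let $O_k=\operatorname{diag}(R^\top,I)$ on $\mathbb R^{kD}$, and transform the weights by
$$\big(W_\alpha,W^{(2)},W^{(3)}\big)\mapsto\big(W_\alpha,\ O_4W^{(2)},\ O_8W^{(3)}V\big).$$
The query is never a key or a value. So the transformed model on task $\theta$ has the same attention weights as the original model on task $(I,I)$, and its output is $V^\top\hat y$.

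For the squared error, all the numbers listed above are unchanged, and so are their roundings. The gradients therefore transform like the weights. With an equivariant optimizer and an invariant initialization, the law of the final performance does not depend on $\theta$. Part (b) now follows from part (a). ∎

**Many heads.** Given frozen representations $v_j$, a head maps a vector $u$ to $z=\sum_j\operatorname{softmax}_j(\langle u,v_j\rangle)v_j$. Here the key matrix is absorbed into the query $u$, and the value matrix is applied afterwards. No other part of the network touches the context tokens. So $z$ and $\partial\mathcal L/\partial u$, for each head, suffice to run backpropagation through the rest. The bandwidth is $O(hD\ell)$, and Theorem 1 gives Corollary 2. ∎

## Appendix D. Full Proof of Theorem 2

Both learners are equivariant, so we take $\theta=(I,I)$. For a matrix of positive trace, put
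$$s(W)=\frac{\operatorname{tr}W}{D},\qquad\lambda(W)=\frac{(\operatorname{tr}W)^2}{\|W\|_F^2}.$$

### D.1 Prerequisites

**Lemma 5.** *Let $a,e_1,\dots,e_{2N}$ be independent and uniform on $\mathbb S$. With probability $1-O(\log N/\lambda(W))$, we have $a^\top Wa\ge s(W)/2$, and all $|a^\top We_k|$ and $|e_k^\top Wa|$ are at most $s(W)/20$.*

*Proof.* Write $s=s(W)$ and $\lambda=\lambda(W)$. The variable $a^\top Wa$ has mean $s$ and variance at most $2\|W\|_F^2/D^2=2s^2/\lambda$. Subgaussianity on the sphere gives
$$\mathbb E\max_k(a^\top We_k)^2\le\frac{C\log N}D\,\mathbb E\|W^\top a\|^2=\frac{Cs^2\log N}{\lambda}.$$
The same holds for $W^\top$. Apply Markov's inequality. ∎

**Lemma 6.** *Let $S$ be a sum of $n$ independent copies of a matrix $G$ of rank at most one. Suppose that*
$$\operatorname{tr}\mathbb EG\ge\tfrac12,\qquad\|\mathbb EG\|_F\le2/\sqrt D,\qquad\mathbb E\|G\|_F^2\le\sigma^2.$$
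*With probability at least $1-\varepsilon-16\sigma^2/n$, we have $n/4\le\operatorname{tr}S\le3n$ and $1/\lambda(S)\le16(\sigma^2/n+4/D)/\varepsilon$.*

*Proof.* We have $\operatorname{tr}\mathbb EG\le2$ and $(\operatorname{tr}G)^2\le\|G\|_F^2$, so Chebyshev's inequality controls the trace. Markov's inequality applied to $\mathbb E\|S\|_F^2\le n\sigma^2+4n^2/D$ controls the norm. ∎

Thus $n=O(\sigma^2\log N)$ makes $\lambda(S)/\log N$ exceed any given constant, with any given constant probability. We choose these constants so that the failure probabilities below are small enough for Definition 2.

### D.2 Two Gradient Steps

**First layer.** Token $2i-1$ is $a_i$ and token $2i$ is $b_i$. A label gives score $3\log N$ to its own item. Every other score is $3\log N$ times an inner product of independent uniform unit vectors. By Assumption 2, with probability at least $1-1/N$, all those scores are at most $1/20$ in absolute value.

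The first token has no keys, and every later item has at least two. On this event, for all $i$,
$$T_{2i,2i-1}\ge0.99,\qquad T_{j,2i-1}\le0.53\quad(j\ne2i).\tag{7}$$

**The step on $W_\gamma$.** The second layer attends uniformly. So the negative per-example gradient is proportional to $G=b_q(\sum_je_j)^\top$. Here $\mathbb EG=I/D$ and $\mathbb E\|G\|_F^2=2N$. By Lemma 6, a batch of size $O(N\log N)$ gives $\lambda(W_\gamma)\ge C\log N$.

Condition on this batch and write $W_\gamma=\eta\Gamma$, where $\operatorname{tr}\Gamma=D$. Then $\|\Gamma\|_F\le D$. Choose the step size so that $\eta=\Theta((ND)^{-10})$.

**The step on $W_\beta$.** Up to a positive factor, the negative per-example gradient is
$$a_q\sum_j\big\langle b_q-\eta\Gamma z,\ \Gamma(e_j-z)\big\rangle u_j^\top=a_qv^\top+O(\eta ND^2),$$
where
$$v=\sum_js_j(u_j-\bar u),\qquad s_j=b_q^\top\Gamma e_j,\qquad\bar u=\frac1{2N}\sum_ju_j.$$
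The error term is negligible. We check the conditions of Lemma 6 for $G=a_qv^\top$.

Write $u_j-\bar u=\sum_k\tilde T_{jk}e_k$, where $\tilde T$ is $T$ with its column means removed. By sign symmetry, only terms with $\{j,k\}=\{2q-1,2q\}$ have nonzero mean. Hence
$$\mathbb EG=\mathbb E[\tilde T_{2q,2q-1}]\,\frac ID+\mathbb E[\tilde T_{2q-1,2q}]\,\frac{\Gamma^\top}{D^2}.$$
The column means of $T$ sum to at most $1$, and $q$ is uniform. So (7) gives $\mathbb E\tilde T_{2q,2q-1}\ge0.99-2/N$. Since $|\tilde T_{jk}|\le1$, both conditions on $\mathbb EG$ hold.

Next, $\mathbb Es_j^2\le1$ for $j\ne2q$, and $\mathbb Es_{2q}^2\le3$. The vector $u_j$ has norm at most $1$ and depends only on earlier tokens. Given $q$, $b_q$ and the positions, both $\sum_{j\ne2q}s_ju_j$ and $\sum_{j\ne2q}s_j$ are sums of martingale differences. Each has second moment at most $2N$. As $\|\bar u\|\le1$, we get $\mathbb E\|v\|^2\le CN$.

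Lemma 6 now gives $\lambda(W_\beta)\ge C\log N$ from $O(N\log N)$ examples. Choose the step size so that $s(W_\beta)\ge100\log(ND)$.

**Prediction.** On a fresh example, assume (7) and the event of Lemma 5 for $W_\beta$ with $a=a_q$. Put $s_*=a_q^\top W_\beta a_q$. Position $2q$ has score at least $0.98s_*$, and every other position has score at most $0.58s_*$. Thus $Q_{2q}\ge1-(ND)^{-10}$.

By Lemma 5 for $W_\gamma$, the vector $W_\gamma b_q$ ranks the target above every decoy, with margin at least $0.45\,s(W_\gamma)$. Replacing $b_q$ by $z$ preserves the ranking, because $\|W_\gamma\|_F\le D\,s(W_\gamma)$.

All quantities used are polynomially bounded in $ND$, and all margins are at least inverse polynomial. Rounding to $O(\log(ND))$ bits therefore preserves the conclusions. ∎

### D.3 Reading $k$ Pairs

Take $n=\lceil C\kappa_k^{-1}\log N\rceil\le N^2$. Record the $k$ likeliest pairs of each context, with Euclidean error at most $\epsilon=(ND)^{-7}$. Consider two recorded items $\hat a,\hat a'$ from different examples, with queries $x,x'$. Call them *linked* if
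$$|\langle\hat a,\hat a'\rangle-\langle x,x'\rangle|\le3\epsilon.$$

Two queried items are always linked. Otherwise, one of the two true items is independent of the other item and of both queries. Its inner product with a fixed unit vector has density at most $C\sqrt D$. So the probability of any false link is at most $C(nN)^2\epsilon\sqrt D=o(1)$.

The number of recorded queried pairs is binomial with mean $n\kappa_k\ge C\log N$. With high probability, the learner thus identifies at least $\frac C2\log N$ of them. Their true values are independent and uniform, since being recorded depends only on $(\omega,q)$.

Sum over these pairs to form $W_\beta=\sum x\hat a^\top$ and $W_\gamma=\sum y\hat b^\top$. Up to a negligible rounding error, Lemma 6 applies to both sums with $\sigma=1$. The predictor attends to the pair $i$ that maximizes $x^\top W_\beta a_i$ and outputs $W_\gamma b_i$. By Lemma 5, it solves the task. ∎

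## Appendix E. Full Proof of Theorem 3

### E.1 Prerequisites

We use the log-Sobolev inequality on $SO(D)$ (Meckes, 2019, Chapter 5) and its tensorization. For Lipschitz $f$ on $SO(D)^2$, with the metric induced by the Frobenius norm,
$$\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le\frac CD\,\mathbb E\|\nabla f\|^2.\tag{8}$$

We condition on the learner's randomness. We may assume $nP\le ND^2\le e^{K/10}$, since otherwise the claimed bound exceeds $1$. Write $\mathbb E_0$ and $\mathbb E_\theta$ for null and true expectations.

### E.2 A Smooth Version of the Mean Gradient

For a map $\phi$ into the unit ball, define
$$\psi_i(\omega,\xi,w)=\mathbb E_0[\phi\mid\omega,\xi,w_i=w]-\mathbb E_0[\phi\mid\omega,\xi],\qquad g=\mathbb E_\omega\sum_i\pi_i^\omega\psi_i .$$
Then $\mathbb E_\theta\phi=\mathbb E_0\phi+F_g(\theta)$ and $\mathbb Eg=0$.

Given $\omega$ and $\xi$, the functions $\psi_i(w_i)$ are projections of $\phi$ onto orthogonal subspaces. So $\sum_i\|\psi_i\|_2^2\le1$. The inequalities of Jensen and Cauchy-Schwarz give
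$$\|g\|_2^2\le\mathbb E_\omega\sum_i(\pi_i^\omega)^2\le\kappa.$$

Let $\mathcal A$ be the set on which the conclusions of Lemma 2 hold for $g$. Using the Frobenius distance, define
$$\tilde F(\theta)=\Big(1-\frac{\operatorname{dist}(\theta,\mathcal A)}\rho\Big)_+\ \sum_{j=1}^KF_j(\theta).$$
On $\mathcal A$, we have $\|F_g-\tilde F\|\le e^{-K}$. Within distance $\rho$ of $\mathcal A$, Taylor's formula and Lemma 2 give
$$\|F_j\|\le(2\rho)^j\|g_j\|_2,\qquad\|\nabla F_j\|\le j(2\rho)^{j-1}\|g_j\|_2 .$$
Since $\rho\le1/4$, the function $\tilde F$ is Lipschitz, and almost everywhere
$$\|\nabla\tilde F\|\le\|g\|_2\sum_{j\ge1}(j+2)(2\rho)^{j-1}\le8\sqrt\kappa.\tag{9}$$

### E.3 A Surrogate Run

Run the learner on the observations
$$Y_t=\mathbb E_0\phi_t+\tilde F_t(\theta)+\mathcal N\big(0,I_P/(Pn_t)\big),$$
where $\tilde F_t$ and $\mathcal A_t$ are built from $\phi_t$. Let $p(Y\mid\theta)$ be the density of the whole sequence.

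Apply (8) to $f=\sqrt{p(Y\mid\cdot)}$ and integrate over $Y$. The score $\nabla_\theta\log p$ is a sum of martingale differences, so (9) gives
$$I(\theta;Y)\le\frac CD\,\mathbb E\|\nabla_\theta\log p\|^2=\frac CD\sum_tPn_t\,\mathbb E\|\nabla\tilde F_t\|^2\le\frac{64C\,nP\kappa}D.$$

Put $L=p(Y\mid\theta)/p(Y)$. As in Appendix B.3,
$$\Pr[L>e^{K/2}]\le2\big(I(\theta;Y)+1\big)/K.$$

The sets $\mathcal A_t$ and the final predictor are determined by $Y$, and there are at most $n$ steps. Apply (4), Lemma 2 and Lemma 4. Outside a further event of probability $(n+2)e^{-K/2}$, the rotation $\theta$ lies in every $\mathcal A_t$ and the predictor is on the plateau.

### E.4 Coupling with the True Run

Suppose that the true and surrogate runs agree before step $t$, and that $\theta\in\mathcal A_t$. Their next observations are Gaussians with equal covariance, and their means differ by at most $e^{-K}$. They can be coupled to agree except with probability $\sqrt{Pn_t}\,e^{-K}$.

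These probabilities sum to at most $nPe^{-K}$. Both this term and $(n+2)e^{-K/2}$ are $O(1/K)$. The true run is therefore off the plateau with probability at most $C(nP\kappa/D+1)/K$, which proves the theorem. ∎
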